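# A Short Proof of Private Langevin Sampling from Rashomon Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganesh, Thakurta and Upadhyay [GTU] analyze a Langevin diffusion on a thresholded loss that reaches its Gibbs distribution while its whole trajectory remains differentially private. We give a short proof of their main theorem, with the same temperature and running time up to constants. Privacy takes one change of measure. Convergence takes Itô's formula for the function $1+\sqrt{r/R}$ of the distance $r$ between two coupled copies, and it holds from every starting point. No log-Sobolev inequality, composition theorem or time discretization is needed. The claim about trajectories in [GTU] relies on a gradient bound that can fail when the minimizer lies on the boundary. We state this bound as a hypothesis and show that the claim is false without it.

## 1 Introduction

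A standard way to minimize an empirical loss $f$ under differential privacy (DP) is to sample from the density proportional to $e^{-\beta f}$ [MT07, BST14, GLL22]. Ganesh, Thakurta and Upadhyay [GTU] replace $f$ by $\max\{f,\min f+\psi\}$. The density then becomes constant on the *Rashomon set*, the set of models whose loss is within $\psi$ of optimal. They sample from it by Langevin diffusion (LD), and their main theorem says that the diffusion mixes before its privacy budget runs out.

We reprove that theorem by direct computation, with three consequences.

1. The convergence guarantee no longer depends on functional inequalities, and the initial distribution is arbitrary.
2. Privacy of the trajectory is proved in continuous time, under a hypothesis that is now explicit.
3. For strongly convex losses, the final sample is private even without that hypothesis.

### 1.1 Related Work

**Privacy of diffusions.** In [GTU], privacy comes from composing Gaussian steps and letting the step size vanish. Bertazzi, Johnston, Roberts and Durmus [BJRD25] use Girsanov's theorem to prove privacy of Langevin algorithms. Our Lemma 2.2 is an instance of their approach, and we claim no novelty for it. Theorem 2.1 is the usual analysis of the exponential mechanism [MT07, BST14].

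**Reflection coupling.** This coupling is due to Lindvall and Rogers [LR86], and Bubeck, Eldan and Lehec [BEL18] applied it to projected LD. Measuring its progress by a concave function of the distance is the method of Chen and Wang [CW97] and Eberle [Ebe16], carried over to convex bodies by Lamperski [Lam21]. Eberle's work is the closest to Lemma 2.3. It gives a rate of the same order for regular drifts on $\mathbb R^p$, in a Wasserstein distance defined through iterated integrals. Adding a constant to the distance function to control total variation appears in [Maj17, EM19], and square-root test functions appear in [Che00]. Our part is to observe that thresholding preserves the required monotonicity, and that one elementary function then suffices.

**Discrete chains.** Mixing bounds for projected Langevin Monte Carlo appear in [AT23, BFG25, DA26]. They concern the stationary law of the discrete chain, which differs from the Gibbs distribution.

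### 1.2 Our Contributions

Let $\mathcal C\subset\mathbb R^p$ be compact and convex, with nonempty interior and diameter $\|\mathcal C\|$. Each loss $\ell(\cdot\,;d)$ is $L$-Lipschitz on $\mathcal C$. For a data set $D=(d_1,\dots,d_n)$ and a threshold $\psi\ge0$, put

$$
f=\frac1n\sum_{i=1}^n\ell(\cdot\,;d_i),\qquad f^*=\min_{\mathcal C}f,\qquad F=\max\{f,\,f^*+\psi\},
$$

$$
\mathcal G=\{x\in\mathcal C:f(x)<f^*+\psi\},\qquad g=\mathbf 1_{\mathcal C\setminus\mathcal G}\nabla f .
$$

Thus $g=\nabla F$ almost everywhere. The target is the distribution $\pi\propto e^{-\beta F}$ on $\mathcal C$. We write $f',F',\mathcal G',g'$ for the same objects on a neighboring data set $D'$, so that $f-f'$ is $(2L/n)$-Lipschitz.

> **Projected Langevin diffusion.** From an initial law on $\mathcal C$ that does not depend on the data, run
> $$d\theta_s=-\beta g(\theta_s)\,ds+\sqrt2\,dW_s-\nu_s\,\mu(ds).\tag{1}$$
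> Here $W$ is a Brownian motion. The last term keeps $\theta_s$ in $\mathcal C$: the measure $\mu$ charges only times spent on $\partial\mathcal C$, and $\nu_s$ is an outer unit normal at $\theta_s$.

The statement about trajectories uses the condition

$$
\|\nabla f\|\le\sqrt{2M\psi}\quad\text{on }\mathcal G,\text{ for every data set.}\tag{G}
$$

It is vacuous when $\psi=0$. It also holds when $f$ is $M$-smooth on $\mathbb R^p$ and has a global minimizer in $\mathcal C$, because then

$$f^*\le f\big(x-\nabla f(x)/M\big)\le f(x)-\|\nabla f(x)\|^2/(2M).$$

**Informal Theorem 1.1** (see Theorems 2.1, 2.4 and 2.6). *The diffusion (1) has stationary distribution $\pi$, and:*

1. *A sample from $\pi$ is $\varepsilon$-DP for $\beta\le\varepsilon n/(2L\|\mathcal C\|)$.*
2. *Let the losses be $M$-smooth, and take $\beta=\widetilde O\big(m\varepsilon^2\min\{n^2/L^2,\,1/(M\psi)\}\big)$ and $t=\widetilde\Theta(1/(\beta m))$. If the losses are $m$-strongly convex, then $\theta_t$ is $(\varepsilon,\delta)$-DP and within total variation distance (TVD) $\delta$ of $\pi$. Under (G), the trajectory $(\theta_s)_{s\le t}$ is $(\varepsilon,\delta)$-DP, with or without convexity.*

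**Relation to the original statement.** This is Informal Theorem 1.1 of [GTU], formally their Theorems 2.1 and 2.3, except that (G) is written out. Their proof uses (G), with a smaller constant, as a consequence of smoothness [GTU, Appendix B.2]. That inference fails when the gradient does not vanish at the constrained minimizer. Our Appendix B shows that trajectory privacy can then fail too, even for quadratic losses in one dimension. So no proof can simply omit the condition.

**Uniform stability.** The pointwise reasoning used for convergence also sharpens the stability bound of [GTU]. Our bound tends to zero as $n\to\infty$ for fixed $\psi$ (Theorem 2.5).

**Organization.** Section 2.1 proves the privacy and convergence guarantees. Sections 2.2 and 2.3 treat stability and the final sample, and Section 2.4 compares the two proofs. Appendix A states the classical facts we use. Appendix B contains the counterexample.

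## 2 Rashomon Set Sampling

For approximate DP we assume $0<\delta\le1/2$ and $0<\varepsilon\le\log(1/\delta)$. The standing assumption $\varepsilon=O(\log(1/\delta))$ of [GTU] reduces to this by shrinking $\varepsilon$ by a constant factor.

### 2.1 Privacy Guarantees and Running Time

**Theorem 2.1** ($\varepsilon$-DP sampler). *For every $\psi\ge0$ and $\beta\le\varepsilon n/(2L\|\mathcal C\|)$, a sample from $\pi$ is $\varepsilon$-DP.*

*Proof.* The values of $f-f'$ lie in an interval of length $w=2L\|\mathcal C\|/n$. The map $f\mapsto F$ is monotone and commutes with adding constants, so the values of $F-F'$ lie in the same interval. The ratio of the two normalized densities therefore lies between $e^{-\beta w}$ and $e^{\beta w}$. ∎

For approximate DP we need two lemmas. The first says how long the diffusion may run, and the second says how long it needs to run.

**Lemma 2.2.** *If $\|g-g'\|\le\Delta$ on $\mathcal C$ for all neighboring data sets, and $\beta^2\Delta^2t\le\frac{2\varepsilon^2}{3\log(1/\delta)}$, then $(\theta_s)_{s\le t}$ is $(\varepsilon,\delta)$-DP.*

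*Proof.* Run (1) on $D$ under $\mathbb P$, and set

$$
N_t=\frac{\beta}{\sqrt2}\int_0^t\langle(g-g')(\theta_s),dW_s\rangle,\qquad Z=e^{N_t-\langle N\rangle_t/2}.\tag{2}
$$

Then $\langle N\rangle_t\le\beta^2\Delta^2t/2$. By Girsanov's theorem (Fact A.2), under $Z\,d\mathbb P$ the same process solves (1) for $D'$. For every measurable set $S$ of paths,

$$
\mathbb P(\theta\in S)\le e^\varepsilon\,\mathbb E[Z\mathbf 1_{\theta\in S}]+\mathbb P(Z<e^{-\varepsilon}),
$$

so it suffices to bound the last term by $\delta$. Let $\lambda=2\log(1/\delta)/\varepsilon\ge2$. Since $e^{-\lambda N_t-\lambda^2\langle N\rangle_t/2}$ has mean one and $\lambda+1\le3\lambda/2$, Markov's inequality gives

$$
\mathbb P(Z<e^{-\varepsilon})\le e^{-\lambda\varepsilon}\,\mathbb E Z^{-\lambda}\le\delta^2e^{\lambda(\lambda+1)\beta^2\Delta^2t/4}\le\delta.\qquad∎
$$

**Lemma 2.3.** *Let $f$ be $m$-strongly convex and $M$-smooth on $\mathcal C$, and let $R^2=\max\{8\psi,4/\beta\}/m$. For every initial law and every $t\ge0$,*

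$$
\mathrm{TVD}(\theta_t,\pi)\le\Big(1+\sqrt{\|\mathcal C\|/R}\Big)\,e^{-t/(2R^2)}.
$$

*Proof.* We first replace the indicator in $g$ by a ramp. Let $g_k=c\nabla f$, where

$$c=\min\{1,\,(1+k(f-f^*-\psi))_+\}.$$

The weight $c$ is a nondecreasing function of $f$ and equals $1$ outside $\mathcal G$. The field $g_k$ is Lipschitz, and it is the gradient of a function $F_k$ with $|F_k-F|\le1/k$.

**The drift.** Let $x,y\in\mathcal C$ and $r=\|x-y\|$. Strong convexity gives $\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)+mr^2/2$. Multiply by $c(x)$, exchange $x$ and $y$, and add:

$$
\begin{aligned}
\langle g_k(x)-g_k(y),x-y\rangle
&\ge\big(c(x)-c(y)\big)\big(f(x)-f(y)\big)+\big(c(x)+c(y)\big)\frac{mr^2}2\\
&\ge\frac{mr^2}2\,\mathbf 1_{r>R}.
\end{aligned}\tag{3}
$$

For the last step, $\mathcal G$ lies within distance $\sqrt{2\psi/m}\le R/2$ of the minimizer of $f$. So if $r>R$, one of the two points is outside $\mathcal G$.

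**The coupling.** Run two copies $X,Y$ of (1) with $g_k$ in place of $g$. Start $X$ from the given law and $Y$ from the stationary law $\pi_k\propto e^{-\beta F_k}$. Write $r_s=\|X_s-Y_s\|$ and $e_s=(X_s-Y_s)/r_s$. Drive $X$ by $dW_s$ and $Y$ by $(I-2e_se_s^\top)dW_s$ until they meet, and keep them equal afterwards (Appendix A).

The noise in $X-Y$ is $\sqrt8\,e_s\,dB_s$, where $dB_s=\langle e_s,dW_s\rangle$. It is radial, so $r_s$ has no Itô correction. The boundary terms can only decrease $r_s$, because $\langle\nu,x-y\rangle\ge0$ whenever $\nu$ is an outer normal at $x$ and $y\in\mathcal C$. By (3), until the copies meet,

$$
dr_s\le-\frac{\beta m}2\,r_s\mathbf 1_{r_s>R}\,ds+\sqrt8\,dB_s .
$$

Let $V(r)=1+\sqrt{r/R}$. By Itô's formula and $\beta m/4\ge1/R^2$, the drift of $V(r_s)$ is at most

$$
\begin{aligned}
4V''(r)-\frac{\beta m}2\,rV'(r)\mathbf 1_{r>R}
&=-\sqrt{\frac rR}\,\Big(\frac1{r^2}+\frac{\beta m}4\mathbf 1_{r>R}\Big)\\
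&\le-\frac{\max\{1,\sqrt{r/R}\}}{R^2}\ \le\ -\frac{V(r)}{2R^2}.
\end{aligned}\tag{4}
$$

Here the term $1/r^2$ handles $r\le R$, and the other term handles $r>R$. Hence $e^{s/(2R^2)}V(r_s)$, stopped at $\tau_\eta=\inf\{s:r_s\le\eta\}$, is a supermartingale for every $\eta>0$. As $V\ge1$,

$$
\mathrm{TVD}(X_t,\pi_k)\le\mathbb P(X_t\ne Y_t)=\lim_{\eta\downarrow0}\mathbb P(\tau_\eta>t)\le V(\|\mathcal C\|)\,e^{-t/(2R^2)}.
$$

**Removing the ramp.** As $k\to\infty$, we have $\pi_k\to\pi$ in TVD, and $g_k\to g$ boundedly at every point. The density (2), with $g_k$ in place of $g'$, therefore tends to $1$ in probability. It is positive with mean one, so it also converges in $L^1$. Thus the law of $X_t$ tends to that of $\theta_t$ in TVD. ∎

**Theorem 2.4** ($(\varepsilon,\delta)$-DP sampler). *Let the losses be $L$-Lipschitz and $M$-smooth on $\mathcal C$, and let $m>0$. Put*

$$
\Delta=\frac{2L}n+\sqrt{2M\psi},\qquad\Lambda=\log\frac{1+(\beta m\|\mathcal C\|^2)^{1/4}}\delta,\qquad t=\frac{8\Lambda}{\beta m},
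$$

*and suppose that*

$$
\beta\Lambda\le\frac{\varepsilon^2m}{12\,\Delta^2\log(1/\delta)}.\tag{5}
$$

*(a) If the losses are $m$-strongly convex, then $\mathrm{TVD}(\theta_t,\pi)\le\delta$.*

*(b) If (G) holds, then $(\theta_s)_{s\le t}$ is $(\varepsilon,\delta)$-DP. Convexity is not required.*

*Proof.* (a) Since $\Delta^2\ge2M\psi\ge2m\psi$ and $\Lambda\ge\log(1/\delta)$, condition (5) gives

$$
\beta\psi\le\frac{\varepsilon^2}{24\log^2(1/\delta)}\le\frac{\min\{1,\varepsilon\}}2.\tag{6}
$$

So $R^2=4/(\beta m)$ and $t=2R^2\Lambda$, and Lemma 2.3 gives the claim.

(b) Outside $\mathcal G\cup\mathcal G'$ we have $\|g-g'\|\le2L/n$, and on $\mathcal G\cap\mathcal G'$ both fields vanish. On $\mathcal G\setminus\mathcal G'$,

$$\|g-g'\|=\|\nabla f'\|\le\|\nabla f\|+2L/n\le\Delta,$$

and the remaining case is symmetric. By (5), $\beta^2\Delta^2t=8\beta\Lambda\Delta^2/m$ satisfies the hypothesis of Lemma 2.2. ∎

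**The parameters.** The product $\beta\Lambda$ increases with $\beta$, so (5) is an upper bound on $\beta$. Since $\Delta^2=\Theta(\max\{L^2/n^2,M\psi\})$, the largest permitted value is

$$
\beta=\Theta\!\left(\frac{\varepsilon^2m}{\Lambda\log(1/\delta)}\min\Big\{\frac{n^2}{L^2},\frac1{M\psi}\Big\}\right).
$$

The two branches of the minimum are the two cases of [GTU, Theorem 2.3]. Strong convexity forces $m\|\mathcal C\|\le2L$, so $\Lambda=O(\log((1+\beta L\|\mathcal C\|)/\delta))$. It takes the place of the factor $\log(4\beta L\|\mathcal C\|/\delta^2)$ in their proof.

### 2.2 Uniform Stability

As in [GTU, Theorem 2.5], we drive two diffusions by the same noise. Comparing the two thresholded drifts directly improves their bound, which is $L(a+4b)$ in the notation below.

**Theorem 2.5.** *Let the losses be $L$-Lipschitz, smooth and $m$-strongly convex on $\mathcal C$. Put $a=2L/(mn)$, $b=\sqrt{2\psi/m}$ and $\rho=\sqrt{a^2+2ab}\le a+b$. For all $\beta$ and $t$, both $\theta_t$ and a sample from $\pi$ are $L\rho$-uniformly stable.*

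*Proof.* We claim that $\langle g(x)-g'(y),x-y\rangle\ge0$ whenever $r=\|x-y\|\ge\rho$. If $x\in\mathcal G$ and $y\in\mathcal G'$, the inner product is zero. If $x\notin\mathcal G$ and $y\notin\mathcal G'$, it is at least $mr^2-mar\ge0$.

By symmetry, only the case $x\notin\mathcal G$, $y\in\mathcal G'$ remains. Let $z,z'$ minimize $f,f'$ on $\mathcal C$, and let $h=\|z-z'\|$. Then

$$
f(y)-f(z)\le f'(y)-f'(z)+ma\|y-z\|\le\psi-\frac{mh^2}2+ma(b+h)\le\psi+\frac{m\rho^2}2 .
$$

Since $f(x)-f(z)\ge\psi$, the inner product is at least $f(x)-f(y)+mr^2/2\ge m(r^2-\rho^2)/2\ge0$.

Now run (1) on $D$ and $D'$ with the same starting point and Brownian motion. The noise cancels, so by the claim the distance cannot increase while it exceeds $\rho$. It therefore stays at most $\rho$, and the losses at the two outputs differ by at most $L\rho$. Letting $t\to\infty$ and using Lemma 2.3 gives the statement for $\pi$. ∎

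### 2.3 Interlude: Privacy of the Final Sample without (G)

**Theorem 2.6.** *In the setting of Theorem 2.4(a), $\theta_t$ is $(2\varepsilon,5e^{2\varepsilon}\delta)$-DP, wherever the minimizer lies. In particular, choosing $\beta$ and $t$ for the parameters $(\varepsilon/2,\delta^2/5)$ gives $(\varepsilon,\delta)$-DP, at the cost of constant factors.*

*Proof.* Let $P$ be the law of $\theta_t$, and let $P_0$ be its law when the threshold is $0$ and $\beta,t$ are unchanged. Theorem 2.4(a) applies to both. Since $0\le F-f\le\psi$, the two Gibbs densities agree up to a factor $e^{\beta\psi}\le e^{\varepsilon/2}$, by (6). Hence, for every measurable $S$,

$$
P(S)\le e^{\varepsilon/2}\big(P_0(S)+2\delta\big),\qquad P_0'(S)\le e^{\varepsilon/2}\big(P'(S)+2\delta\big),
$$

where primes refer to $D'$. At threshold $0$, condition (G) is vacuous, so $P_0(S)\le e^\varepsilon P_0'(S)+\delta$ by Theorem 2.4(b). Chaining the three inequalities proves the first claim. The second follows from $e^\varepsilon\delta^2\le\delta$. ∎

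### 2.4 Comparison with the Proof in [GTU]

Both proofs take as background the existence of reflected diffusions and their stationary laws for smooth potentials.

**On privacy.** The original argument discretizes (1), bounds the Rényi divergence of each step, and composes the steps. It then passes to the limit by Fatou's lemma and converts Rényi DP to approximate DP. Lemma 2.2 applies Markov's inequality to the single density (2).

**On convergence.** The original argument obtains a log-Sobolev inequality from the Bakry–Émery criterion on a convex domain and the Holley–Stroock principle. It then invokes entropy decay, transfers it to reflected processes by a penalization limit, bounds the initial divergence, and applies Pinsker's inequality. Inequalities (3) and (4) replace this chain. We cite no quantitative convergence or concentration result, and the boundary enters only through the sign of one inner product.

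## 3 Discussion and Future Directions

The proof shows why thresholding does not slow the diffusion. The flat region has diameter $O(\sqrt{\psi/m})$. When $\beta\psi=O(1)$, noise alone brings two coupled copies together across this distance in time $O(1/(\beta m))$.

We leave one case open. For non-convex losses that violate (G), we do not know whether the final sample alone is private at the temperature (5). The argument of [GTU] does not cover this case either.

## A Notation and Preliminaries

Data sets are *neighbors* if they differ in one entry. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\varepsilon\mathbb P(\mathcal A(D')\in S)+\delta$ for all neighbors and all measurable $S$. It is $\gamma$-*uniformly stable* if $\mathbb E\,\ell(\mathcal A(D);d)-\mathbb E\,\ell(\mathcal A(D');d)\le\gamma$ for all neighbors and all $d$. A function is $M$-*smooth* if its gradient is $M$-Lipschitz.

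**Fact A.1** ([Tan79, Theorem 4.1]; [BEL18, Section 3.1]). *A stochastic differential equation with Lipschitz coefficients and normal reflection in a convex body has a unique strong solution. If $g=\nabla U$ is Lipschitz, the law proportional to $e^{-\beta U}$ on $\mathcal C$ is stationary for (1).*

**Fact A.2** (Girsanov; [KS91, Section 3.5]). *Let $u$ be bounded and progressively measurable, $N_t=\int_0^t\langle u_s,dW_s\rangle$ and $Z=e^{N_t-\langle N\rangle_t/2}$. Then $\mathbb EZ=1$, and $W-\int_0^\cdot u_s\,ds$ is a Brownian motion on $[0,t]$ under $Z\,d\mathbb P$.*

**Existence of the diffusion.** Applied to reflected Brownian motion, Fact A.2 shows that (1) has a solution, unique in law, for every bounded measurable $g$. For convex Lipschitz $F$ the solution is strong [Leh23, Section 2]. Only Section 2.2 uses this last fact.

**Existence of the coupling.** The pair $(X,Y)$ in Lemma 2.3 solves a reflected equation in $\mathcal C\times\mathcal C$ whose coefficients are Lipschitz on $\{\|x-y\|\ge\eta\}$. Fact A.1 defines it up to each $\tau_\eta$, and hence up to the meeting time. The matrices $I-2e_se_s^\top$ are orthogonal, so by Lévy's characterization $Y$ is also driven by a Brownian motion. This is the coupling used in [BEL18, Lam21].

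**Stationarity of $\pi$.** For completeness, Fact A.1 extends to every Lipschitz $F$, convex or not. Mollifying a Lipschitz extension of $F$ gives smooth $F_k\to F$ uniformly, with $\nabla F_k\to g$ boundedly and almost everywhere. Started from $\pi$, each $\theta_s$ has a density, since the process is equivalent in law to reflected Brownian motion started from the uniform distribution. The last step of the proof of Lemma 2.3 then gives convergence of the path laws in TVD, and stationarity passes to the limit.

## B Failure of Trajectory Privacy at a Boundary Minimizer

Let $\mathcal C=[0,1]$ and $\ell(x;d)=x^2/2+dx$ with $d\in\{1,2\}$. These losses are nonnegative on $\mathcal C$, with $m=M=1$ and $L=3$. Let $D$ consist of $n$ ones, and obtain $D'$ by changing one entry to $2$.

**Theorem B.1.** *Let $\psi=n^{-5/2}$, $\beta=n^{2+o(1)}$ and $t\ge3/\beta$. For any choice of initial laws, the TVD between the laws of $(\theta_s)_{s\le t}$ on $D$ and on $D'$ tends to $1$ as $n\to\infty$.*

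For fixed $\varepsilon$ and $\delta$, this covers the temperature in case (ii) of [GTU, Theorem 2.3] and the running time chosen in its proof. The idea is that one Rashomon set is slightly longer than the other, and the path reveals the drift on their difference.

*Proof.* It suffices to take $t=3/\beta$. We have $\mathcal G=[0,a)$ and $\mathcal G'=[0,a')$, where

$$
a+\frac{a^2}2=\psi=\Big(1+\frac1n\Big)a'+\frac{a'^2}2 .
$$

The interval $J=[a',a)$ has length $w\sim\psi/n$. Thus $\beta a\to0$ and $\beta^2w\to\infty$. Moreover $g=0$ on $J$, while $1\le g'\le3$ on $[a',1]$.

**Time spent in $J$.** Run (1) on $D'$. Let $u:[0,1]\to[0,1]$ be continuous and piecewise linear with $u(0)=0$. Write $\dot u$ for its derivative and $U$ for a primitive. Itô's formula, which is valid for such $U$, gives

$$
\int_0^t\dot u(\theta_s)\,ds=U(\theta_t)-U(\theta_0)+\beta\int_0^t(ug')(\theta_s)\,ds+u(1)K_t-\sqrt2\int_0^tu(\theta_s)\,dW_s,
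$$

where $K_t\ge0$ is the total reflection at $1$. Note that $|U(\theta_t)-U(\theta_0)|\le1$.

Let $T$ and $A$ be the times spent in $[0,a)$ and in $J$ up to time $t$. The choice $u(x)=\min\{x/a,1\}-x$ gives $\mathbb ET/a-t\le1+3\beta t=10$. Hence $\beta T\to0$ in probability.

Next let $u$ rise linearly from $0$ to $1$ across $J$ and be constant on either side. This gives

$$
\frac Aw\ge-1+\beta(t-T)-\sqrt2\int_0^tu(\theta_s)\,dW_s .
$$

The last term has variance at most $2t\to0$, so the right side tends to $2$ in probability. Thus $A\ge w$ with probability tending to one.

**The test.** Let $\sigma$ be the smaller of $t$ and the first time at which the path has spent time $w$ in $J$. Put

$$S=\int_0^\sigma\mathbf 1_J(\theta_s)\,d\theta_s .$$

The two path laws are equivalent by Fact A.2, so $S$ can be taken to be the same measurable function of the path under both. No reflection occurs in $J$. Under either data set, the martingale part of $S$ has mean zero and variance at most $2w$.

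Under $D$, the drift part of $S$ is zero. Under $D'$, it is at most $-\beta w$ on the event $A\ge w$. By Chebyshev's inequality, the event $\{S\le-\beta w/2\}$ has probability at most $8/(\beta^2w)\to0$ under $D$, and probability tending to one under $D'$. ∎
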